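\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Absence of Pot-Shaped Solutions\\
under Spatial Coupling with Boundaries\\ at the Unique Global Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Takeuchi, Tanaka, and Kawabata explained threshold improvement via spatial
coupling by a scalar diffusion equation on an interval. Their theorem excludes
pot-shaped stationary solutions when the coupling is a positive constant and
both boundaries are held at the unique global minimizer of the potential. This
letter proves the theorem in a few lines, by integrating the stationary equation
once, starting from an extremum of the solution. No symmetry, monotonicity,
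solution formula, or weak-coupling limit is used. Under the same boundary
condition, the argument excludes every non-uniform stationary solution, and it
applies to any differentiable nonnegative state-dependent coupling.
\end{abstract}

\section{Introduction}\label{sec1}
Coupling low-density parity-check (LDPC) codes into a chain raises the threshold
of belief-propagation (BP) decoding. For regular ensembles on the binary erasure
channel, Kudekar et al.~\cite{KRU} proved that this threshold tends to the
maximum-a-posteriori threshold of the uncoupled ensemble as the chain length and
then the coupling width grow. Yedla et al.~\cite{YJNP} later treated a class of
discrete scalar recursions by means of potential functions.

Takeuchi, Tanaka, and Kawabata~\cite{TTK} proposed a continuum model of this
effect. Their main theorem states that, for constant positive coupling, there is
no pot-shaped stationary solution if the boundary value is the unique global
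minimizer of the potential. Their proof solves the stationary equation by
quadrature and finds a corner in the resulting profile. The theorem was restated
in \cite{TTKisit} as uniqueness of the uniform solution. Uniqueness results in
the limit of vanishing coupling appear in \cite{TTKcdma,TTKasai,Takeuchi};
the last of these removes state-dependent coefficients by a change of variables.

The earlier proof closest to ours is the one-dimensional case of
\cite[Theorem~2]{TTKasai}, by Takeuchi, Tanaka, and Kasai. It identifies a
conserved energy in the weak-coupling limit and evaluates it at the center of the
interval, where reflection symmetry is invoked to make the slope vanish.

The aim of this letter is to dispense with both the symmetry and the limit, as
well as with the quadrature of \cite{TTK}. We work at an extremum of the
solution, where the slope vanishes automatically. The ingredients are classical.
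Conservation of energy was applied to coupled systems by Hassani et
al.~\cite{HMU} and is also the first step in \cite{TTK}. Reading off the energy
at a turning point is standard in phase-plane analysis; see, e.g., \cite{SW}.
Our contribution is only the observation that these two facts already make up a
complete proof.

Sections~\ref{sec2} and~\ref{sec3} recall the uncoupled and coupled models.
The theorem, a comparison with earlier proofs, and the short proof are given in
Section~\ref{sec4}.

\section{System without Spatial Coupling}\label{sec2}
In \cite{TTK}, the performance of BP is represented by a real state $y(t)$ that
descends a potential $U$:
\begin{equation}
\frac{dy}{dt}=-U'(y).
\end{equation}
Throughout, $U$ is differentiable, and a prime denotes the derivative of a
function with respect to its own argument. The largest stable solution $y_+$
stands for the best performance, but the state may be caught in another local
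minimum of $U$. As in \cite{TTK}, calling $y_+$ the \emph{unique global stable
solution} means that it is the unique global minimizer:
\begin{equation}\label{min}
U(z)>U(y_+)\quad\text{for all } z\neq y_+.
\end{equation}
We shall not use the fact that $y_+$ is the largest stable solution.

\section{Spatially-Coupled System}\label{sec3}
Given $x_{\max}>0$ and a differentiable coupling function $D$, the coupled model
of \cite{TTK} is
\begin{equation}\label{pde}
\frac{\partial y}{\partial t}
=-U'(y)-\frac{D'(y)}{2}\left(\frac{\partial y}{\partial x}\right)^2
+\frac{\partial}{\partial x}\left(D(y)\frac{\partial y}{\partial x}\right)
\end{equation}
for $|x|<x_{\max}$, with both ends held at $y_+$. A \emph{stationary solution}
is thus a real function $y(x)$, continuous on $[-x_{\max},x_{\max}]$ and twice
differentiable in the interior, such that
\begin{equation}\label{general}
U'(y)=D(y)\,y''+\frac{D'(y)}{2}\,(y')^2,\qquad y(\pm x_{\max})=y_+.
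\end{equation}
For constant $D$, the case of the theorem in \cite{TTK}, this becomes
\begin{equation}\label{constant}
U'(y)=D\,y'',\qquad y(\pm x_{\max})=y_+.
\end{equation}
Since \eqref{min} gives $U'(y_+)=0$, the uniform profile $y\equiv y_+$ is then
a stationary solution.

\section{Main Result}\label{sec4}
The following notion describes a chain whose center stays below the boundary
value.

\begin{definition}[\cite{TTK}]
A stationary solution is \emph{pot-shaped} if $y(0)<y_+$ and $y'(x)\geq0$ for
$0<x<x_{\max}$.
\end{definition}

\begin{theorem}\label{th1}
Let $D>0$ be constant, and let $y_+$ satisfy \eqref{min}. Then $y\equiv y_+$ is
the only stationary solution. In particular, no stationary solution is
pot-shaped.
\end{theorem}

The last assertion is \cite[Theorem~1]{TTK}. Theorem~\ref{th1} says that the
other local minima of $U$ support no stationary state of the coupled system,
however long the chain and however weak the coupling. Like the original
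theorem, it concerns stationary solutions and makes no assertion about
convergence in time.

\begin{remark}
The proof in \cite{TTK} bounds the constant in the energy relation, uses
monotonicity to separate variables, inverts the resulting integral, joins the
two halves of the profile, and examines differentiability at the origin. The
proof in \cite{TTKasai} finds the constant in the weak-coupling limit and deduces
$y(0)=y_+$, which excludes pot shapes. It then obtains uniformity by repeated
bisection and continuity.

Both proofs take $y$ to be even because the equation is invariant under
$x\mapsto-x$. That step needs a further argument, since invariance shows only
that the mirror image of a solution is a solution. For instance, the invariant
problem $y''=-y$, $y(\pm\pi)=0$, has the odd solution $\sin x$. The proof below
keeps the energy relation and needs none of the other steps. It does rely on
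the state being scalar and the space one-dimensional, as in \cite{TTK}, whereas
\cite{TTKasai} also considers vector states and higher dimensions.\footnote{Another
proof, in \cite{TTKcdma}, is described in \cite{Takeuchi} as resting on the same
mechanical picture as \cite{TTK}. We have not examined its details, so this
step-by-step comparison is limited to \cite{TTK,TTKasai}.}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th1}]
If a stationary solution $y$ is not identically $y_+$, then its minimum or its
maximum is a value $y(a)\neq y_+$. The point $a$ is interior by the boundary
condition, so $y'(a)=0$. By \eqref{constant}, the functions $U(y(x))$ and
$\frac{D}{2}y'(x)^2$ have the same derivative, namely $Dy'y''$. Hence
\begin{equation}\label{key}
U(y(x))-U(y(a))=\frac{D}{2}\,y'(x)^2\geq0\qquad\text{for } |x|<x_{\max}.
\end{equation}
Letting $x\to x_{\max}$ gives $U(y_+)\geq U(y(a))$, contrary to \eqref{min}.
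\end{proof}

The authors of \cite{TTK} expected their result to remain true for
state-dependent coupling. The same proof covers that case without a change of
variables, even if the coupling function has zeros.

\begin{theorem}\label{th2}
Let $D(y)\geq0$ be differentiable, and let $y_+$ satisfy \eqref{min}. Then
$y\equiv y_+$ is the only stationary solution in the sense of \eqref{general}.
\end{theorem}

\begin{proof}
By \eqref{general},
\[
\frac{d}{dx}\left[\frac{D(y)}{2}(y')^2\right]
=\left[D(y)\,y''+\frac{D'(y)}{2}(y')^2\right]y'
=\frac{d}{dx}\,U(y).
\]
The preceding proof therefore applies with $D(y(x))$ in place of $D$ in
\eqref{key}.
\end{proof}

Finally, suppose that the boundaries are held at a metastable solution, so that
\eqref{min} fails. That assumption entered only in the last sentence of the
proof of Theorem~\ref{th1}, and the inequality $U(y(a))\leq U(y_+)$ remains
valid. Thus, if a pot-shaped solution exists, the potential at its bottom is no
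higher than the potential at the boundaries.

\end{document}
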